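# Quasi-descent flows: evaluation complexity of nonmonotone Direct Search for directional stationarity and local minimality under a kink qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many function values a Direct Search Method needs to get past points that are Clarke stationary but still have descent directions. Our tool is the quasi-descent flow: a family of short non-ascending paths that lowers every point of a ball and compresses volume by a factor of at most $\Gamma$. For every Lipschitz function on a box, a randomized nonmonotone method with a fixed finite set of directions returns, with probability at least $1-\beta$, a point without such a flow. Its expected number of evaluations is polynomial in the dimension, the Lipschitz constant, the inverse tolerances and $1/\beta$. It is linear in $\Gamma$ up to logarithms, and this exponent is optimal.

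We apply the result to piecewise $C^3$ functions that satisfy the linear independence kink qualification with a uniform conditioning constant. The method gets within distance $r$ of a point whose descent slope is at most $r$, at a cost that is also polynomial in that constant and in $1/r$. Under an additional nondegeneracy margin, whose inverse enters polynomially, it gets within distance $r$ of a local minimizer. The kinks may be nested or implicit, and the method does not know them. Without the qualification, exponentially many evaluations can be necessary. The upper bounds extend to mixed-integer problems.

**Keywords** Nonmonotone · Direct Search Methods · Worst-case complexity · Directional stationarity · Piecewise smooth functions · Mixed-integer variables

## 1 Introduction

Direct Search Methods (DSMs) compare function values at trial points and build no derivative approximations. García Palomares [10] proposed a class of nonmonotone DSMs for the problem

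$$\text{minimize } g(x;z),\qquad x\in[0,1]^n,\quad z\in Z, \tag{1}$$

where $Z$ is the set of integer points of a bounded box in $\mathbb R^p$, and we have scaled the continuous variables. In that class a trial value is compared with an upper bound $\varphi$ of the current value. The target in [10] is a *totally stationary* point, at which no direction is a quasi-descent direction (qdd). This is more demanding than the Clarke stationarity usual in direct search [3]. The results of [10] are asymptotic, and total stationarity is pursued there by random polling, with no bound on the effort.

The function

$$(a,b,u)\mapsto \big|\,b-2|a|\,\big|-a/4+\|u\|_1/\sqrt n,\qquad u\in\mathbb R^{n-2}, \tag{2}$$

adapted from an example of Nesterov [14], shows the difficulty. It decreases at rate at least $1/(4\sqrt5)$ from every point, along $(1,\pm2,0)$. Yet the origin is Clarke stationary, and its descent directions occupy an exponentially small fraction of the sphere.

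Two lines of work bear on this question. Covering steps [2] and random exploration steps [12] give local minimality or directional stationarity in the limit. They rely on dense sampling and provide no polynomial bound for these properties.

Complexity theory has instead concentrated on Goldstein stationarity [11, 24], a relaxation of Clarke stationarity that accepts the origin in (2). It can be reached with $O(nL^2\Delta\delta^{-1}\varepsilon^{-3})$ function values [18]. It is also the target of recent work on direct search [22] and on equilibrium constraints with black-box followers [9]. The bounds for nonmonotone DSMs in [8] concern smooth functions. For general Lipschitz functions, getting near an approximately stationary point takes exponentially many queries [17]. Polynomial bounds for that task, and for escaping saddles, are known under weak convexity [5, 6], which excludes (2).

For piecewise smooth functions, Griewank and Walther [13] showed that the linear independence kink qualification (LIKQ) makes first- and second-order optimality conditions easy to test, given the internal structure of the function. We know of no earlier global polynomial bound for approaching directionally stationary points of this class from function values alone.

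This paper proves such a bound. We introduce a scale of stationarity conditions, indexed by $\Gamma\ge1$, and obtain the following results.

- For every Lipschitz function on a box, level $\Gamma$ is reached with constant probability in $\tilde O(\Gamma nL^2\Delta\delta^{-1}\varepsilon^{-3})$ expected evaluations (Theorem 1). Level 1 already implies Goldstein stationarity, and an exponential level implies proximity to an approximately totally stationary point.
- Under LIKQ with $C^3$ pieces, a level that depends only on the conditioning suffices for the latter conclusion. With a nondegeneracy margin, it also implies proximity to a local minimizer (Theorem 2 and Corollary 1).
- The factor $\Gamma$ is necessary for every method that uses function values, and LIKQ cannot simply be dropped (Theorem 3).

Several ingredients are borrowed. The iteration is Neal's slice sampler [21] with the circular bracket of [20]. Thus, unlike in [10], the bound $\varphi$ is redrawn at each iteration and need not decrease. The use of local isoperimetry to show that a random walk leaves nonstationary regions comes from [25], and the telescoping of relative entropy is used in [19]. Our flows combine the low-congestion paths of [23], the bounded compression of [1], and the deformations behind the weak slope [7]. Lemmas 2 and 3 adapt the vector-field technique of Kook and Vempala [16] and the related inequality of Zsuppán [26]. The lower bound hides a cone, as in [17].

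Section 2 contains the definitions and the basic iteration. Section 3 treats continuous variables, Sect. 4 treats problem (1), and Sect. 5 discusses limitations.

**Notation**

- Superscripts on vectors denote components, and $i$ counts iterations.
- $B(y,r)$ is an open Euclidean ball, and $e_j$ is a coordinate vector.
- $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.
- $\|\cdot\|_2$ is the $L^2$ norm. For matrix fields it is built from $\|\cdot\|_F$.
- $\mathrm{KL}$ is relative entropy, and $\tilde O$ hides logarithmic factors.
- When $z$ is fixed or absent, we write $f(x)$ for $g(x;z)$.

## 2 Preliminaries

The following assumption holds throughout.

**A1:** Each $g(\cdot;z)$ is $L$-Lipschitz on $[0,1]^n$, its values are computed exactly, and $\max g-\min g\le\Delta$.

We measure the failure of total stationarity by the *descent slope*

$$s_f(x)=\limsup_{x'\to x}\frac{(f(x)-f(x'))_+}{\|x-x'\|},$$

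where $x'$ is feasible. It vanishes exactly when no feasible direction has a negative lower Dini derivative.

Bounds are handled by reflection. Let $\Pi(y)^j=\operatorname{dist}(y^j,2\mathbb Z)$ and $F=f\circ\Pi$. Then $F$ is $L$-Lipschitz on the torus $\mathbb T=\mathbb R^n/(2\mathbb Z)^n$, and evaluating $F$ only requires feasible points. The map $\Pi$ is 1-Lipschitz and sends each closed cube of the integer grid isometrically onto the box. Hence $s_F(y)=s_f(\Pi y)$, and $y$ minimizes $F$ locally if and only if $\Pi y$ minimizes $f$ locally on the box.

Fix $0<\delta\le1/2$, $0<\varepsilon\le L$ and $\Gamma\ge1$, and put

$$\ell=\delta/n,\qquad \sigma=\varepsilon\ell .$$

**Definition 1** A *quasi-descent flow* (qdf) at $y$ is a Borel map $(t,w)\mapsto\gamma_t(w)$ from $[0,1]\times B(y,\delta)$ to $\mathbb T$ such that, for all $t,t',w$ and all Borel $\psi\ge0$,

$$\gamma_0(w)=w,\qquad \|\gamma_t(w)-\gamma_{t'}(w)\|\le\ell|t-t'|, \tag{3a}$$

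$$F(\gamma_t(w))\le F(w),\qquad F(\gamma_1(w))\le F(w)-\sigma, \tag{3b}$$

$$\int_{B(y,\delta)}\psi(\gamma_t(w))\,dw\le\Gamma\int_{\mathbb T}\psi . \tag{3c}$$

**Definition 2** The point $y$ is *$(\delta,\varepsilon,\Gamma)$-stationary*, or simply stationary, if there is no qdf at $y$.

Global minimizers are stationary. The paths of a qdf may bend, and they need not depend continuously on $w$, so they can separate at a ridge or a saddle.

**Lemma 1** *Let $y$ be stationary. Given $k$ continuous maps that satisfy (3a), and (3c) with constant $\Gamma/k$, there is a point $w\in B(y,\delta)$ at which all of them violate (3b).*

*Proof* The set where a given map satisfies (3b) is relatively closed. If these sets covered the ball, we could assign to each $w$ the first map that works there. This would be a qdf. □

In particular, for *every* set of at most $\Gamma$ unit vectors, some point near $y$ has no qdd in that set, in the finite-step sense of (3b). The next result describes the two ends of the scale.

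**Proposition 1** *Let $y$ be stationary.*

*(a) The convex hull of the Clarke subgradients on the closed ball of radius $2\delta$ about $y$ contains a vector of norm less than $\varepsilon$.*

*(b) If $\Gamma\ge(3L/\varepsilon)^{2n}$, then $s_F\le6\varepsilon$ at some point of $B(y,2\delta)$.*

*Proof* (a) Otherwise let $\xi$ be the element of least norm. By the mean value theorem, $\gamma_t(w)=w-t\ell\xi/\|\xi\|$ is a qdf.

(b) Suppose that $s_F>6\varepsilon$ on $B(y,2\delta)$. On any closed ball with center $w'$ inside this set, $F+6\varepsilon\|\cdot-w'\|$ has no interior minimizer. So the boundary of that ball has a point where $F$ is below $F(w')$ by at least $6\varepsilon$ times the radius. Iterate with small radii and apply the Arzelà–Ascoli theorem. Each $w\in B(y,\delta)$ then starts a 1-Lipschitz curve $c$ with $F(c(s))\le F(w)-6\varepsilon s$ for $0\le s\le\ell/3$.

Put $\theta=\varepsilon/L<1/6$ and $s_j=(1-\theta)^j\ell/3$ for $j\ge0$. Let $N_j$ be a $\theta s_j$-net of the closed ball of radius $s_j$ about $0$, with at most $(3/\theta)^n$ points. Rounding $c(s_j)-w$ gives $v_j\in N_j$ with

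$$F(w+v_j)\le F(w)-5\varepsilon s_j,\qquad \|v_j-v_{j+1}\|\le3\theta s_j .$$

Choose the lexicographically first sequence with these properties. This choice is Borel in $w$, because the conditions are closed and $\prod_jN_j$ is compact.

Let $\gamma_t(w)=w+v_j$ at $t=(1-\theta)^j$, and interpolate linearly. The two inequalities give (3a) and (3b). At each time, $\gamma_t$ is pieced together from at most $(3/\theta)^{2n}$ translations, which gives (3c). This contradicts stationarity. □

The following analytic lemma has constants independent of the dimension and of the open set.

**Lemma 2** *Let $S\subseteq\mathbb T$ be open and $u\in L^2(S)$. Suppose that*

$$\Big|\int_S u\operatorname{div}W\Big|\le\alpha\|DW\|_2 \tag{4}$$

*for all Lipschitz vector fields $W$ with compact support in $S$. Then there is a harmonic function $h$ on $S$ such that $\|u-h\|_2\le\alpha$ and $\|\chi\nabla h\|_2\le4\alpha$ for every 1-Lipschitz $\chi\ge0$ with compact support in $S$.*

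*Proof* Let $k$ be the orthogonal projection of $u$ on the closure of $\{\operatorname{div}\nabla\psi:\psi\in C_c^\infty(S)\}$, and put $h=u-k$. By Weyl's lemma, $h$ is harmonic. Since $\|D^2\psi\|_2=\|\operatorname{div}\nabla\psi\|_2$, inequality (4) with $W=\nabla\psi$ gives $\|k\|_2\le\alpha$.

Let $W=\chi^2\nabla h$ and $A=\|\chi\nabla h\|_2$. Then $\operatorname{div}W=2\chi\nabla\chi^T\nabla h$, so $\|\operatorname{div}W\|_2\le2A$. For harmonic $v$ and compactly supported Lipschitz $\eta$,

$$\int\|\nabla(\eta v)\|^2=\int v^2\|\nabla\eta\|^2+\int\nabla v^T\nabla(\eta^2v)=\int v^2\|\nabla\eta\|^2 .$$

Taking $\eta=\chi^2$ and $v=\partial_jh$, and summing over $j$, gives $\|DW\|_2\le2A$. Therefore

$$A^2=-\int h\operatorname{div}W=-\int u\operatorname{div}W+\int k\operatorname{div}W\le4\alpha A .\qquad\square$$

### 2.1 The search directions

Directions are drawn uniformly from a fixed set $D\subset\mathbb Z^n$ of one of two kinds.

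- $D=\{-1,1\}^n$. In this case we put $\vartheta=3$.
- $D$ consists of $n$ orthogonal vectors, each with coprime entries. In this case we put $\vartheta=n$. Examples are the coordinate vectors, and the integer Householder vectors $(u^Tu)e_j-2u^ju$ of [10], each divided by the greatest common divisor of its entries.

Let $R=\max_{d\in D}\|d\|$. Each $d\in D$ belongs to a basis of $\mathbb Z^n$. Hence the orbits $\{y+\lambda d:\lambda\in\mathbb R/2\mathbb Z\}$ partition $\mathbb T$ into circles, and volume disintegrates into uniform measures on them. A *$d$-arc* of an open set $S$ is a connected component of the intersection of $S$ with such a circle.

**Lemma 3** *Let $u\in L^2(S)$. For each $d\in D$, let $u_d\in L^2(S)$ be constant on $d$-arcs. Then (4) holds with $\alpha^2=\vartheta\,\mathbb E_d\|u-u_d\|_2^2$.*

*Proof* Put $Q_d=n\,d^T(DW)d/\|d\|^2$, so that $\mathbb E_dQ_d=\operatorname{div}W$. Along a $d$-arc, $Q_d$ is a multiple of the derivative of $d^TW$. Either the arc is a full circle or $W$ vanishes at its ends. Thus $\int u_dQ_d=0$, and

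$$\int u\operatorname{div}W=\mathbb E_d\int(u-u_d)Q_d .$$

By the Cauchy–Schwarz inequality, it remains to show that $\mathbb E_d\|Q_d\|_2^2\le\vartheta\|DW\|_2^2$. For orthogonal directions, $\mathbb E_dQ_d^2\le n\|DW\|_F^2$ pointwise. For sign vectors,

$$\mathbb E_dQ_d^2=(\operatorname{div}W)^2+\sum_{j<k}(\partial_jW^k+\partial_kW^j)^2\le(\operatorname{div}W)^2+2\|DW\|_F^2 .$$

Integration by parts gives $\int(\operatorname{div}W)^2=\int\sum_{j,k}\partial_jW^k\partial_kW^j\le\|DW\|_2^2$. □

### 2.2 The basic iteration

Algorithm 1 is a backtracking line search against a random upper bound. Its only parameter is the mean slack $T>0$.

```
[y'] = ITERATION(y, T)
...............................................................
1   φ = F(y) + Tξ, with ξ exponential of mean 1
2   Draw d uniformly from D and λ uniformly from (0, 2)
3   a = λ − 2,  b = λ
    WHILE F(y + λd) ≥ φ
4       IF λ < 0 THEN a = λ ELSE b = λ
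5       Draw λ uniformly from (a, b)
    END-WHILE
    RETURN y' = y + λd
```
**Algorithm 1** One iteration for the continuous variables.

**Lemma 4** *Algorithm 1 stops almost surely, after $O(1+\log_+(LR/T))$ evaluations in expectation. For fixed $\varphi$ and $d$, put $S=\{F<\varphi\}$. Then the law of $y'$ depends only on the $d$-arc of $S$ that contains $y$, and volume on $S$ is invariant.*

*Proof* If every trial were treated as rejected, each cut after the first would multiply the expected bracket length by at most $3/4$. A rejected step has $|\lambda|\ge T\xi/(LR)$. By Markov's inequality, given $\xi$, the first $j$ trials are all rejected with probability at most $(3/4)^{j-1}LR/(T\xi)$. The first claim follows, since $\mathbb E\log_+(1/\xi)\le1$.

The first trial is uniform on the circle. Each later trial is uniform on the component containing $y$ of the circle with the rejected points removed. Rejected points lie outside $S$, so this component is the same for all points of an arc.

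The density of rejecting a given sequence and then accepting $y'$ is the product of the reciprocal bracket lengths. The brackets are nested and all contain $y'$, so the same rejections produce the same brackets from $y'$. Hence the transition density is symmetric, and volume is invariant. □

Let $y_0$ be uniform on $\mathbb T$ and $y_{i+1}=\text{ITERATION}(y_i,T)$. If $p_i$ is the density of $y_i$, then $(y_i,\varphi)$ has the density

$$\rho_i(y,\varphi)=p_i(y)\,T^{-1}e^{-(\varphi-F(y))/T}\qquad\text{on }\{F(y)<\varphi\}.$$

For each $\varphi$, let $E_d\rho_i$ be the average of $\rho_i$ over the $d$-arcs of $\{F<\varphi\}$. Put

$$J_i=\mathbb E_d\big\|\sqrt{\rho_i}-\sqrt{E_d\rho_i}\big\|_2^2,$$

where the norm integrates over both $y$ and $\varphi$.

**Lemma 5** $\sum_{i\ge0}J_i\le\Delta/T$.

*Proof* Let $\pi\propto e^{-F/T}$ be a probability density on $\mathbb T$, and let $\bar\pi\propto e^{-\varphi/T}$ be one on $\{F(y)<\varphi\}$. Then $H_i:=\mathrm{KL}(p_i\|\pi)=\mathrm{KL}(\rho_i\|\bar\pi)$, and $H_0\le\Delta/T$. Since $E_d\rho_i/\bar\pi$ is constant on arcs,

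$$H_i=\mathrm{KL}(\rho_i\|E_d\rho_i)+\mathrm{KL}(E_d\rho_i\|\bar\pi).$$

By Lemma 4, the inputs $\rho_i$ and $E_d\rho_i$ produce the same law of $y'$, while $\bar\pi$ produces $\pi$. Data processing and convexity give $H_{i+1}\le\mathbb E_d\mathrm{KL}(E_d\rho_i\|\bar\pi)$. As $\mathrm{KL}(\rho\|\rho')\ge\|\sqrt\rho-\sqrt{\rho'}\|_2^2$, we obtain $J_i\le H_i-H_{i+1}$. Sum over $i$. □

## 3 Optimization with continuous variables

### 3.1 Lipschitz functions

**Theorem 1** *Let A1 hold and $0<\beta<1$. Put $\Lambda=\ln(128\Gamma/\beta)$ and $T=\sigma/\Lambda$, and let*

$$K\ge12000\,\frac{\vartheta\,\Gamma\,nL^2\Delta\,\Lambda^3}{\beta\,\delta\,\varepsilon^3}. \tag{5}$$

*An iterate chosen uniformly from $y_0,\dots,y_{K-1}$ is $(\delta,\varepsilon,\Gamma)$-stationary with probability at least $1-\beta$. The expected number of evaluations is $O(K(1+\log(LR/T)))$.*

*Proof* Let $U$ be the closure of the set of nonstationary points. Fix $i$ and $\varphi$, and put

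$$S=\{F<\varphi\},\qquad S'=\{F\le\varphi-T\},\qquad S''=\{F\le\varphi-T-\sigma\}.$$

Apply Lemmas 3 and 2 to $u=\sqrt{\rho_i(\cdot,\varphi)}$ and $u_d=\sqrt{E_d\rho_i(\cdot,\varphi)}$. We obtain a harmonic function $h$ and a number $\alpha=\alpha(\varphi)$, with $\int\alpha^2d\varphi=\vartheta J_i$. The choice $\chi=(\varphi-F-T/2)_+/L$ gives

$$\int_{S'}\|\nabla h\|^2\le64(L/T)^2\alpha^2. \tag{6}$$

Let $\operatorname{dist}(c,U)<\delta/2$. Then $B(c,\delta/2)$ lies in the domain of some qdf $\gamma$. A path of $\gamma$ that starts at $w\in S'\cap B(c,\delta/2)$ stays in $S'\cap B(c,\delta/2+\ell)$ and ends in $S''$. Moreover,

$$h(w)^2\le2h(\gamma_1(w))^2+2\ell^2\int_0^1\|\nabla h(\gamma_t(w))\|^2dt .$$

By (3c),

$$\int_{S'\cap B(c,\delta/2)}h^2\le2\Gamma\int_{B(c,\delta/2+\ell)}\big(h^2\mathbf 1_{S''}+\ell^2\|\nabla h\|^2\mathbf 1_{S'}\big).$$

Integrate over all such centers $c$. On the left, each point of $S'\cap U$ is counted by a full ball of centers. The volumes of the two balls have ratio $(1+2/n)^n<8$. Hence

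$$\int_{S'\cap U}h^2\le16\Gamma\Big(\int_{S''}h^2+\ell^2\int_{S'}\|\nabla h\|^2\Big).$$

Now use (6), $\|u-h\|_2\le\alpha$ and $\ell L/T\ge1$. They give

$$\int_{S'\cap U}u^2\le64\Gamma\int_{S''}u^2+2114\,\Gamma(\ell L/T)^2\alpha^2 .$$

This inequality no longer involves $h$, and we integrate it over $\varphi$. The slack $\varphi-F(y_i)$ is exponential and independent of $y_i$. So the two integrals of $u^2$ become $e^{-1}\Pr(y_i\in U)$ and $e^{-1-\sigma/T}$. Therefore

$$\Pr(y_i\in U)\le64\Gamma e^{-\sigma/T}+6000\,\vartheta\,\Gamma(\ell L/T)^2J_i. \tag{7}$$

The first term equals $\beta/2$. By Lemma 5 and (5), the average of the second over $i<K$ is at most $\beta/2$. Lemma 4 bounds the evaluations. □

**Remark 1** For sign vectors and bounded $\Gamma$, (5) has, up to logarithms, the order obtained in [18] for Goldstein stationarity alone. In [18] the problem is unconstrained, $\Delta$ is the initial gap, and stochastic values are allowed. Restricting our method to the $n$ coordinate directions costs one more factor of $n$.

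### 3.2 Piecewise smooth functions

In this subsection we regard $F$ as a periodic function on $\mathbb R^n$. Given $m\le n$, we write $|q|=(|q^1|,\dots,|q^m|)$ for $q\in\mathbb R^n$. The next assumption says that, in suitable coordinates near $y$, the kinks are coordinate hyperplanes.

**A2** (at $y$, with constant $M\ge1$): There are $m\le n$, $\bar q\in\mathbb R^n$ and $C^3$ maps $X$ and $Y$ on $B((\bar q,|\bar q|),2/M)$, with values in $\mathbb R^n$ and $\mathbb R$, whose derivatives of orders one to three have norm at most $M$. The maps

$$\Psi(q)=X(q,|q|),\qquad G(q)=Y(q,|q|)$$

satisfy $\Psi(\bar q)=y$. On $B(\bar q,1/M)$ they satisfy $F\circ\Psi=G$ and $\|\Psi(q)-\Psi(q')\|\ge\|q-q'\|/M$.

The change of variables $\Psi$ is itself nonsmooth, and the algorithm has no access to it. We first show that LIKQ implies A2.

**Proposition 2** *Let $M_0\ge1$. Suppose that on $B(y,1/M_0)$*

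$$F(w)=c_0(w,\zeta(w),|\zeta(w)|),\qquad c(w,\zeta(w),|\zeta(w)|)=0, \tag{8}$$

*where $\zeta$ and $c$ take values in $\mathbb R^m$ and $\zeta$ is $M_0$-Lipschitz. Let $c_0$ and $c$ be $C^3$, with derivatives of orders one to three bounded by $M_0$, within distance $1/M_0$ of $(y,\zeta(y),|\zeta(y)|)$. Suppose that at this point $\partial_wc$ has rank $m$ and least singular value at least $1/M_0$. Then A2 holds at $y$ with $M\le(2M_0)^\kappa$, where $\kappa$ is an absolute constant.*

*Proof* Let the columns of $N$ be an orthonormal basis of the kernel of $\partial_wc$. Put $\Phi(w)=(\zeta(w),N^T(w-y))$ and $\bar q=\Phi(y)$. Split $q=(q',q'')$ with $q'\in\mathbb R^m$, and consider the system

$$c(w,q',v)=0,\qquad N^T(w-y)=q''.$$

At the base point, its Jacobian in $w$ has an inverse of norm at most $M_0$. The implicit function theorem gives a locally unique $C^3$ solution $w=X(q,v)$. The contraction proof of that theorem and implicit differentiation use only operator norms. Thus the inverse radii and the derivative bounds are at most fixed powers of $2M_0$.

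By uniqueness, $\Psi(\Phi(w))=w$ on a ball of such a radius about $y$. So $\Phi$ is bi-Lipschitz there. By invariance of domain, its image contains a ball about $\bar q$, again with radius a fixed negative power of $2M_0$, on which $\Psi=\Phi^{-1}$. Take $Y(q,v)=c_0(X(q,v),q',v)$. □

**Remark 2** A program built from smooth operations, absolute values, maxima and minima has the form (8), where $\zeta$ lists the arguments of the absolute values. The rank condition is then the LIKQ of [13]. Arguments that keep their sign near $y$ can be absorbed in the smooth maps. A nearly active bound of the box adds one argument, through $\Pi$.

Form (8) also allows Lipschitz solution maps of complementarity problems, with the complementary pair written as $(|\zeta|\pm\zeta)/2$. See [15] for the relation between the two settings. If LIKQ holds at every point, compactness gives a common $M$.

Under A2, define the separable model

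$$\phi(q)=DY(\bar q,|\bar q|)\,(q,|q|)=\sum_{j=1}^n\phi_j(q^j),\qquad \phi_j(t)=a^jt+b^j|t|,$$

where $b^j=0$ for $j>m$. Since $q\mapsto(q,|q|)$ is $\sqrt2$-Lipschitz,

$$G-\phi\ \text{ is $2M\varrho$-Lipschitz on }B(\bar q,\varrho)\quad\text{for }\varrho\le1/M. \tag{9}$$

For local minimality we add a quantitative Morse condition. It allows saddles and nonminimal Clarke stationary points, such as the origin in (2).

**A3** (at $y$, with margin $0<\mu\le1$): Let $A=\{j\le m:|\bar q^j|<\mu\}$, and let $C$ be its complement in $\{1,\dots,n\}$. If $\|\nabla_CG(\bar q)\|<\mu$, then $|b^j\pm a^j|\ge\mu$ for all $j\in A$, and $\nabla^2_{CC}G(\bar q)$ has no eigenvalue in $(-\mu,\mu)$.

The Jacobian determinant of $\Psi$ may vary by an exponential factor between orthants. The next lemma avoids this by crossing at most one kink.

**Lemma 6** *Let A2 hold at a stationary point $y$, with $\Gamma\ge8M^2$ and $\delta\le1/(4M^2)$. Put $\tau=\ell/(2M)$. Let $v$ be a coordinate vector, or a unit vector supported on indices $j$ with $j>m$ or $|\bar q^j|\ge2M\delta$. Then there is $q\in B(\bar q,M\delta)$ such that neither $d=v$ nor $d=-v$ satisfies*

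$$G(q+td)\le G(q)\ \ (0\le t\le\tau)\quad\text{and}\quad G(q+\tau d)\le G(q)-\sigma. \tag{10}$$

*Proof* By A2 and invariance of domain, $B(y,\delta)\subseteq\Psi(B(\bar q,M\delta))$. As $\Psi$ is $2M$-Lipschitz, the injective maps

$$\gamma^\pm_t(w)=\Psi\big(\Psi^{-1}(w)\pm t\tau v\big)$$

satisfy (3a). Let $q$ and $q'=q\pm t\tau v$ lie off the coordinate hyperplanes. Their first $m$ components differ in at most one sign. Hence

$$D\Psi(q')=D\Psi(q)+P+P',$$

where $P$ has at most one nonzero column, of norm at most $2M$, and $\|P'\|\le2M\tau=\ell$. Since $\|D\Psi(q)^{-1}\|\le M$, Hadamard's inequality gives

$$\frac{|\det D\Psi(q')|}{|\det D\Psi(q)|}\le(1+M\ell)^n(1+2M^2)\le3e^{M\delta}M^2\le4M^2 .$$

The same bound holds with $q$ and $q'$ exchanged. By change of variables, each $\gamma^\pm$ satisfies (3c) with constant $4M^2$. Apply Lemma 1. □

**Theorem 2** *Let $y$ be $(\delta,\varepsilon,8M^2)$-stationary and let A2 hold at $y$.*

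*(a) If $\delta\le1/(4M^2\sqrt n)$, there is a point $y_*$ with*

$$\|y_*-y\|\le4M^2\sqrt n\,\delta,\qquad s_F(y_*)\le8M^3\sqrt n\,(\varepsilon+\delta).$$

*(b) If also A3 holds at $y$, $\delta\le\mu^2/(500M^3\sqrt n)$ and $\varepsilon\le\mu\delta/(16M^2n)$, then $F$ has a local minimizer within distance $160M^3\sqrt n\,\delta/\mu$ of $y$.*

*Proof* (a) Put $\eta=2M\varepsilon+4M^2\delta$. Fix $j$ and take $q$ from Lemma 6 with $v=e_j$. Suppose that $\phi_j$ has descent slope greater than $\eta$ at every point of $[q^j-\tau,q^j+\tau]$.

Start at $q^j$ in a direction in which $\phi_j$ decreases faster than $\eta$. If we meet the kink, the backward direction ascends there, so the forward direction must again decrease faster than $\eta$. By (9), $G$ then decreases at rate at least $2M\varepsilon$ along the whole segment. This gives (10), a contradiction.

So for each $j$ there is $q_*^j$ with $|q_*^j-\bar q^j|\le2M\delta$ at which $\phi_j$ has descent slope at most $\eta$. Then $\|q_*-\bar q\|\le2M\sqrt n\,\delta$. Separability and (9) give

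$$s_G(q_*)\le\sqrt n\,\eta+4M^2\sqrt n\,\delta\le8M^2\sqrt n\,(\varepsilon+\delta).$$

Take $y_*=\Psi(q_*)$ and use the Lipschitz constants of $\Psi$ and $\Psi^{-1}$.

(b) Now $\eta\le5M^2\delta$, $\sqrt n\,\eta<\mu$ and $2M\delta<\mu$. For $j\in C$, no kink lies between $\bar q^j$ and $q_*^j$. Thus $\|\nabla_CG(\bar q)\|\le\sqrt n\,\eta<\mu$, and the conclusions of A3 apply.

For $j\in A$, the descent slope of $\phi_j$ is at least $\mu$ away from $0$. Hence $q_*^j=0$ and $b^j\pm a^j\ge-\eta$. Consequently,

$$|\bar q^j|\le2M\delta,\qquad b^j\pm a^j\ge\mu\qquad(j\in A). \tag{11}$$

Let $B_0=B(\bar q,\mu/(6M))$. On this ball, $G-\phi$ is $\mu/3$-Lipschitz. Also, $\nabla^2_{CC}G$ exists there and differs from its value at $\bar q$ by at most $2\sqrt2M\cdot\mu/(6M)<\mu/2$.

Suppose that $\nabla^2_{CC}G(\bar q)$ has an eigenvalue at most $-\mu$, with unit eigenvector $v$. From every $q\in B(\bar q,M\delta)$, one of $d=\pm v$ gives $G(q+td)\le G(q)-\mu t^2/4$ for $0\le t\le\tau$. Since $\mu\tau^2/4\ge\sigma$, this contradicts Lemma 6. By A3, therefore, $\nabla^2_{CC}G\succeq(\mu/2)I$ on $B_0$.

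Let $q_0$ be $\bar q$ with its components in $A$ set to zero, and put $\varrho=40M^2\sqrt n\,\delta/\mu$. By (9) and (11),

$$\|q_0-\bar q\|\le2M\sqrt n\,\delta\le\varrho,\qquad \|\nabla_CG(q_0)\|\le9M^2\sqrt n\,\delta .$$

Moreover, $2\varrho<\mu/(6M)$. For $v=v_A+v_C$ with $\|v\|=\varrho$, we obtain

$$G(q_0+v)-G(q_0+v_C)\ge\tfrac{2\mu}{3}\|v_A\|\ge\tfrac\mu4\|v_A\|^2,$$

$$G(q_0+v_C)-G(q_0)\ge\tfrac\mu4\|v_C\|^2-9M^2\sqrt n\,\delta\varrho .$$

The sum of the two lower bounds is $\varrho(\mu\varrho/4-9M^2\sqrt n\,\delta)>0$. So $G$ has a local minimizer in $B(q_0,\varrho)$. As $\Psi$ is a homeomorphism onto an open set, it maps this point to a local minimizer of $F$ within distance $4M\varrho$ of $y$. □

**Corollary 1** *Let A1 hold with $L\ge1$, and let A2 hold at every point with the same $M$. Use sign vectors as directions. With suitable $T$ and $K$, the point $x=\Pi y$ returned by the method has the following properties with probability at least $1-\beta$.*

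*(a) For $0<r\le1$, it is within distance $r$ of a feasible point of descent slope at most $r$. The expected number of evaluations is*

$$\tilde O\big(n^3M^{14}L^2\Delta\,\beta^{-1}r^{-4}\big).$$

*(b) If also A3 holds at every point with margin $\mu$, and $0<r\le\mu$, it is within distance $r$ of a local minimizer of $f$ on the box. The expected number of evaluations is*

$$\tilde O\big(n^6M^{20}\mu^{-7}L^2\Delta\,\beta^{-1}r^{-4}\big).$$

*Proof* Combine Theorems 1 and 2 with $\Gamma=8M^2$. For (a), take $\delta=\varepsilon=r/(16M^3\sqrt n)$. For (b), take $\delta=\mu r/(500M^3\sqrt n)$ and $\varepsilon=\mu\delta/(16M^2n)$. □

**Remark 3** A2 and A3 are used only at the returned point. Under A1 alone, the same run therefore gives an alternative of Fritz John type. With probability at least $1-\beta$, either the conclusion holds, or the required assumptions fail at that point for the chosen constants.

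### 3.3 Lower bounds

**Theorem 3** *Let $\Gamma\ge8$, $k=\lfloor\log_2\Gamma\rfloor-2$ and $n\ge k$. There are $2^k$ piecewise linear functions on $[0,1]^n$, satisfying A1 with $L=3k$ and $\Delta=k$, with the following property. Suppose that a randomized method uses at most $N$ function values and, on each of these functions, returns with probability at least $1/2$ either*

*(a) a $(1/8,\,1/(3k),\,\Gamma)$-stationary point, or*

*(b) a point within distance $1/4$ of a point of descent slope less than $1/\sqrt k$.*

*Then $N+1\ge2^{k-1}>\Gamma/16$.*

*Proof* Put $u=(x^1-\frac12,\dots,x^k-\frac12)$. For $\omega\in\{-1,1\}^k$, let

$$\nu(u)=\big(\min_j\omega^ju^j\big)_+,\qquad f_\omega(x)=\|u\|_1-(k+1)\nu(u).$$

These functions satisfy A1 with the stated constants. We show that any output of type (a) or (b) has $\nu>0$. By symmetry, assume that $\omega=(1,\dots,1)$.

If $\|u\|_\infty>\nu(u)$, moving a component of largest modulus towards $0$ lowers $f_\omega$ at rate 1. Otherwise $u=t\omega$ with $t\ge0$, and for $t<1/2$ the direction $\omega$ lowers $f_\omega$ at rate $1/\sqrt k$. Thus only $u=\omega/2$ can have a smaller slope. This settles (b).

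For (a), we have $\ell=3k\sigma$ and $\sigma\le1/24$. We define a path from every point with $\nu(u)\le1/4$.

- If $\|u\|_\infty\ge\nu(u)+\sigma$, move the first component of largest modulus towards $0$ by $\sigma$. This leaves $\nu$ unchanged and lowers $f_\omega$ by $\sigma$.
- Otherwise, for $j=1,\dots,k$ in turn, let component $j$ follow $\min(u^j+t,|u^j|)$ for $0\le t\le2\sigma$. Then add $t\omega$ for $0\le t\le\sigma$.

In the second case, the first $k$ stages move the point only if some component is negative. Then $\|u\|_\infty<\sigma$ and the initial value is $\|u\|_1$, which these stages never exceed. They end at the vector of moduli. The last stage stays in the box and lowers the value by $\sigma$.

With a common time scale, the paths are $\ell$-Lipschitz. At each time, the map is pieced together from at most $2k+3\cdot2^{k-1}\le\Gamma$ isometries. Copy these paths to each unit cube of $\mathbb T$. This gives a qdf at every point with $\nu<1/8$, and settles (a).

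Finally, fix the random choices of the method and answer every query with $\|u\|_1$. The queries and the output meet at most $N+1$ open orthants. For every other $\omega$, this is a correct run on $f_\omega$ whose output has $\nu=0$. For uniformly random $\omega$, the success probability is therefore at most $(N+1)2^{-k}$. □

For $n=k$ and $\beta=1/2$, Theorem 1 solves task (a) with $\tilde O(\Gamma)$ expected evaluations. So the exponent of $\Gamma$ is optimal. Each $f_\omega$ can be written with $2n$ absolute values. Task (b) thus shows that Corollary 1 has no counterpart for such programs when the qualification is omitted.

## 4 Mixed-integer optimization

We return to (1), and write $F_z(y)=g(\Pi y;z)$. Fix a nonempty finite set $\mathcal V=-\mathcal V\subset\mathbb Z^p$ of integer steps, with $V$ elements.

**Definition 3** The pair $(y;z)$ is *stationary* if $y$ is $(\delta,\varepsilon,\Gamma)$-stationary for $F_z$, and $F_{z+v}(y)>F_z(y)-\sigma$ for all $v\in\mathcal V$ with $z+v\in Z$.

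As in [10], the two kinds of variables are updated separately.

```
[y; z] = MIXED(T, K)
...............................................................
    Draw (y_0; z_0) uniformly
    FOR i = 0, ..., K − 1
1       (y_{i+1}; z_{i+1}) = (y_i; z_i)
        Execute at most one of Lines 2 and 3:
2       With probability 1/2:
            y_{i+1} = ITERATION(y_i, T), applied to F_{z_i}
3       With probability 1/4:
            φ = F_{z_i}(y_i) + Tξ, and v is a uniform integer step
            IF z_i + v ∈ Z and F_{z_i+v}(y_i) < φ THEN z_{i+1} = z_i + v
    END-FOR
    RETURN (y_i; z_i), with i uniform in {0, ..., K − 1}
```
**Algorithm 2** The method for problem (1).

**Theorem 4** *Let A1 hold and $0<\beta<1$. Put $\Lambda=\ln(128(\Gamma+V)/\beta)$ and $T=\sigma/\Lambda$, and let*

$$K\ge\Big(24000\,\frac{\vartheta\,\Gamma L^2\Lambda^2}{\varepsilon^2}+16V\Big)\frac{n\Delta\Lambda}{\beta\,\delta\,\varepsilon}.$$

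*Algorithm 2 returns a stationary pair with probability at least $1-\beta$. It uses $O(K(1+\log(LR/T)))$ evaluations in expectation.*

*Proof* Include $z$ in the densities of Sect. 2.2, with counting measure. Let $\tilde\rho_i$ be the law of $(y_i,\varphi,z_i,v)$, where $v$ is an independent uniform element of $\mathcal V$.

Let $\iota$ replace $(z,v)$ by $(z+v,-v)$ when Line 3 would accept the step, and fix the point otherwise. This involution preserves the product of $\bar\pi$ and the uniform law of $v$. Given that Line 2 is not executed, the algorithm applies $\iota$ with probability $1/2$. The resulting density is $E\tilde\rho_i=(\tilde\rho_i+\tilde\rho_i\circ\iota)/2$, the average over the orbits of $\iota$.

Put $J_i'=\|\sqrt{\tilde\rho_i}-\sqrt{E\tilde\rho_i}\|_2^2$. The proof of Lemma 5 applies to both kinds of averaging, and convexity gives

$$\sum_i(J_i+J_i')\le2\Delta/T. \tag{12}$$

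Apply the proof of (7) for each $z$ and sum over $z$. It shows that the right side of (7) bounds the probability that $y_i$ is nonstationary for $F_{z_i}$.

Let $P_i$ be the probability that some feasible integer step lowers the value by at least $\sigma$. Such a step is drawn with probability at least $1/V$, and $\iota$ then leads into $\mathcal S=\{\varphi-F_z(y)>\sigma\}$. Hence

$$\frac{P_i}{2V}\le E\tilde\rho_i(\mathcal S)\le2\tilde\rho_i(\mathcal S)+2J_i'=2e^{-\sigma/T}+2J_i'.$$

Add the two failure probabilities and average over $i<K$. The exponential terms total at most $\beta/2$. By (12) and the choice of $K$, so do the remaining terms. □

If every $F_z$ satisfies the assumptions of Theorem 2 with common constants, its conclusions apply to the continuous part of the returned pair.

## 5 Conclusion and final remarks

Total stationarity, the goal set in [10], cannot be approached in polynomial time for all Lipschitz functions. The compression $\Gamma$ measures how much of it is affordable: the worst-case cost of level $\Gamma$ is linear in $\Gamma$, up to polynomial factors in the other data and logarithms. For well-conditioned independent kinks a small level suffices. A nonmonotone search along fixed directions then approaches directionally stationary points and, under nondegeneracy, local minimizers, with polynomially many evaluations.

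The results have limits. They assume exact function values and a uniformly random start. The returned point is stationary with the stated probability, but the method gives no certificate. The constants $M$ and $1/\mu$ can be exponentially large for particular functions, and we do not claim that the exponents in Corollary 1 are sharp. We report no numerical experiments.

Two questions remain open here. One is whether the same guarantees hold with decreasing upper bounds $\varphi$, as used in [10]. The other is whether they extend to constraints known only through a feasibility test, in the setting of [3, 4].
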